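# A Tight Conditional Lower Bound for Routing under the Uniform Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metrical task system (MTS) problem under the uniform metric whose states are the $n$ simple $s$-$t$ paths of a directed network with $d$ arcs. The Marking algorithm, run on a list of all paths, is $O(\log n)$-competitive in time $n\cdot\mathrm{poly}(d)$ per round. Recomputing shortest paths is $O(d)$-competitive in polynomial time. Assuming the non-uniform Strong Exponential Time Hypothesis, we show that for every $\theta<1$, every algorithm with time $n^{\theta}\,\mathrm{poly}(d)$ per round has competitive ratio $\Omega(d)$ on an infinite family of networks with $n\le\mathrm{poly}(d)$. This bound counts preprocessing time and concerns the ratio without an additive constant. Assuming one-way permutations, we also prove a lower bound of $d^{1-\varepsilon}$ for polynomial-size circuits on networks with $\log n\le d^{\varepsilon}$. That bound allows any preprocessing and any additive constant.

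## 1 Introduction

In a metrical task system, a player repeatedly sees a cost function on a set $C$ of states and then picks a state. The player pays the cost of that state and the distance moved. Under the uniform metric every move costs 1, and the Marking algorithm [4] is $O(\log n)$-competitive, where $n=|C|$.

Nakazono, Moridomi, Hatano and Takimoto [14] considered sets $C\subseteq\{0,1\}^d$ with linear costs, aiming to avoid a running time proportional to $n$. Their Weighted Marking algorithm keeps the ratio $O(\log n)$, given a linear optimization oracle and a sampling oracle. They asked whether Follow the Perturbed Leader (FPL) [12] could make the sampling oracle unnecessary.

Their motivating example is routing, where $C$ is the set of $s$-$t$ paths of a network. On acyclic networks the sampler is supplied by [16]. On networks with cycles that sampler ranges over walks, so it does not give a guarantee in terms of the number of simple paths.

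In this paper we show that on general directed networks, essentially no saving over enumeration is possible unless the ratio becomes linear in $d$. On networks with polynomially many paths, the situation is as follows.

| Time per round | Competitive ratio | Source |
|---|---|---|
| $n\cdot\mathrm{poly}(d)$ | $O(\log d)$ | Marking [4] |
| $\mathrm{poly}(d)$, independent of $n$ | $O(d)$ | Proposition 1 |
| $n^{\theta}\,\mathrm{poly}(d)$, any $\theta<1$ | $\Omega(d)$, under non-uniform SETH | Corollary 3 |

In the last row, the polynomial bounding $n$ depends on the running time of the algorithm. The first two rows show that the lower bound is tight both in the exponent of $n$ and in the order of the ratio.

For polynomial-time algorithms, the weaker non-uniform Exponential Time Hypothesis suffices. The optimization oracle of [14] is a shortest path computation here, so under that hypothesis neither FPL nor any other method can dispense with sampling in general.

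Section 5 treats a network that is fixed in advance and may be preprocessed without limit. The appendix shows unconditionally that the ratio $O(\log n)$ is optimal on every acyclic network, which addresses the lower bound question of [14].

### 1.1 Related Work

Hazan and Koren [8] showed that, with an optimization oracle, vanishing regret against $n$ experts takes time $\tilde\Theta(\sqrt n)$. Closest to our question, Wu [19] proved that a transductive learner with polynomially many linear optimization queries can be forced to make $\Omega(\sqrt{d\log n})$ mistakes on $d$ points, when $\log n$ is a fixed power of $d$. These bounds are unconditional, and Wu's oracle accepts negative weights, but the instance is hidden behind the oracle. Our bound is conditional, is linear in $d$, and holds for an explicitly given network. Fan et al. [6] give information-theoretic regret lower bounds for combinatorial sets, including paths in acyclic networks.

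Sampling simple cycles or paths of a digraph is NP-hard [11]. This obstructs one way of implementing Marking, but it does not bound the ratio of other algorithms.

Our switch is a version of the gadget of Fortune, Hopcroft and Wyllie [7]. Björklund, Husfeldt and Khanna [1] combined many two-path instances to show that long directed paths are hard to find. The new point in our construction is its control over the number of *all* simple paths, including those that misuse the gadgets. This control is what gives the exponent 1.

Using solutions of earlier instances as advice goes back to Krajíček, Pudlák and Takeuti [13]. Our isolation step follows [18, 5, 17]. Section 5 uses the iterated permutation of Blum and Micali [3], in the spirit of the cryptographic mistake lower bound of [2].

## 2 Preliminaries

A *network* is a digraph with $d$ arcs, a source $s$ and a sink $t$. The state set $C\subseteq\{0,1\}^d$ consists of its $n\ge2$ simple $s$-$t$ paths. The algorithm is given the network and an initial path $\boldsymbol c_0$. An oblivious adversary fixes a task sequence $\sigma=(\boldsymbol\ell_1,\dots,\boldsymbol\ell_T)$ of vectors in $[0,1]^d$. In round $i$,

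1. the algorithm sees $\boldsymbol\ell_i$,
2. it picks $\boldsymbol c_i\in C$, and
3. it pays $\boldsymbol c_i\cdot\boldsymbol\ell_i$, plus 1 if $\boldsymbol c_i\ne\boldsymbol c_{i-1}$.

Let $\mathrm{cost}_{\mathrm{OPT}}(\sigma)$ be the least offline cost starting from $\boldsymbol c_0$. As in [14], an algorithm $A$ is *$\rho$-competitive* if $\mathbb E[\mathrm{cost}_A(\sigma)]\le\rho\cdot\mathrm{cost}_{\mathrm{OPT}}(\sigma)$ for all $\sigma$. Except in Section 5, algorithms are randomized random-access machines, and preprocessing counts as part of the first round. Logarithms are to base 2.

Let $\delta_k$ be the infimum of those $\delta$ for which $k$-SAT on $v$ variables has a bounded-error randomized algorithm using time $O(2^{\delta v})$ and $O(2^{\delta v})$ bits of advice. The advice depends only on $v$. We use the following non-uniform versions of the hypotheses of [9].

- **Non-uniform ETH:** $\delta_3>0$.
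- **Non-uniform SETH:** $\delta_k\to1$ as $k\to\infty$.

We also use the following result.

**Sparsification Lemma [10].** *For all $k$ and $\eta>0$ there is $\kappa$ such that any $k$-CNF on $v$ variables can be rewritten, in time $2^{\eta v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\eta v}$ $k$-CNFs on the same variables, each with at most $\kappa v$ clauses.*

## 3 Two upper bounds

The simple $s$-$t$ paths can be listed in time $n\cdot\mathrm{poly}(d)$ [15]. Running Marking on the list gives the first row of the table. The second row is elementary.

**Proposition 1.** *There is a deterministic $(12d+7)$-competitive algorithm that computes at most two shortest paths per round.*

*Proof.* Start with $\boldsymbol L=\boldsymbol 0$. In round $i$, add $\boldsymbol\ell_i$ to $\boldsymbol L$ and apply the first rule that fits.

1. If $\min_{\boldsymbol c}\boldsymbol c\cdot\boldsymbol L\ge1$, move to a minimizer of $\boldsymbol c\cdot\boldsymbol\ell_i$, reset $\boldsymbol L=\boldsymbol 0$, and end the phase.
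2. If $\boldsymbol c_{i-1}\cdot\boldsymbol L\ge2$, move to a minimizer of $\boldsymbol c\cdot\boldsymbol L$.
3. Otherwise stay.

At the start of a phase and after each use of Rule 2, the current path has $\boldsymbol c\cdot\boldsymbol L<1$. By the next use of Rule 2, the quantity $\sum_e\min(L_e,2)\le2d$ has therefore grown by at least 1. So Rule 2 is used at most $2d$ times per phase.

Excluding the rounds of Rule 1, each stay at a path within a phase has processing cost less than 2. Thus a phase costs at most $6d+3$, apart from the processing costs under Rule 1. These sum to at most $\mathrm{cost}_{\mathrm{OPT}}$.

The offline solution pays at least 1 in each completed phase. If $\mathrm{cost}_{\mathrm{OPT}}\ge1$, there are at most $2\,\mathrm{cost}_{\mathrm{OPT}}$ phases, and the bound follows. Otherwise both the offline solution and the algorithm stay at $\boldsymbol c_0$. □

## 4 The lower bound

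Our main theorem is an unconditional reduction that preserves the exponent of the running time.

**Theorem 2.** *For all $k\ge3$ and $\varepsilon>0$ there is $\gamma>0$ such that for every $a\ge1$ there is $b$ with the following property.*

*Let $\theta\in[0,1]$. Suppose that, on all networks with $n\le d^{\,b}$ and $d$ sufficiently large, an algorithm $A$ is $\gamma d$-competitive and runs in expected time $O(n^\theta d^{\,a})$ per round. Then $k$-SAT on $v$ variables has a bounded-error randomized algorithm with time $O(2^{(\theta+\varepsilon)v})$ and $O(2^{\varepsilon v})$ bits of advice.*

Choosing $k$ and $\varepsilon$ with $\theta+\varepsilon<\delta_k$ gives the following.

**Corollary 3.** *Assume non-uniform SETH and let $0\le\theta<1$. There is $\gamma>0$ such that, for every algorithm with expected time $n^\theta\mathrm{poly}(d)$ per round, there are a constant $b$ and arbitrarily large networks with $n\le d^{\,b}$ on which its competitive ratio exceeds $\gamma d$. Under non-uniform ETH the same holds for every $\theta<\delta_3$, and in particular for $\theta=0$.*

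To prove the theorem, we encode a computation in a network with few paths, so that an algorithm can avoid paying in a round only by predicting the next step of the computation.

### 4.1 Register programs

A *program* has $w$ registers over an alphabet of size $q\ge2$, all initially 0, and a sequence of $M$ instructions. Instruction $i$ names at most three registers and has a nonempty set $T_i$ of *transitions*. A transition specifies a value read from, and a value written to, each named register.

A *partial run* of length $i$ is a sequence in $T_1\times\dots\times T_i$ in which every transition reads the current contents of its registers. A *run* is a partial run of length $M$. The *breadth* $B$ is the maximum, over $0\le i\le M$, of the number of partial runs of length $i$.

**Lemma 4.** *For every $q$ there is a constant $K=K(q)$ such that a program can be converted in polynomial time into a network and an initial path. Each partial run $\pi$ has a polynomial-time computable loss vector $\boldsymbol\ell(\pi)\in\{0,1\}^d$, and the following hold.*

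1. *$M\le d\le KM$ and $n\le KMB\,2^{w}$.*
2. *For every run, some path $\boldsymbol c$ has $\boldsymbol c\cdot\boldsymbol\ell(\pi)=0$ for all prefixes $\pi$ of the run.*
3. *For every path $\boldsymbol c$ and every $i$, at most one partial run $\pi$ of length $i$ has $\boldsymbol c\cdot\boldsymbol\ell(\pi)=0$. If it exists, it can be found from $\boldsymbol c$ in polynomial time.*

It is essential that the base of $2^w$ does not depend on $q$. Packing many bits into each register will make this factor negligible.

In the situation of item 3, we say that $\boldsymbol c$ *reveals* $\pi$. The *task sequence of a run* with prefixes $\pi_1,\dots,\pi_M$ is $(\boldsymbol\ell(\pi_1),\dots,\boldsymbol\ell(\pi_M))$. By item 2, its offline cost is at most 1 from any initial path. Since all its costs are integers,

$$\text{the algorithm pays at least 1 in round } i \text{ unless } \boldsymbol c_{i}=\boldsymbol c_{i-1} \text{ and this path reveals } \pi_i. \tag{1}$$

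### 4.2 The network

For each instruction $i$, introduce a set of bits $Z_i=\{z_{i,\tau}:\tau\in T_i\}$. The network is a chain of *blocks*, each with an entry and an exit. There are three kinds of blocks: selectors, tests and switches.

**Selectors.** The selector of a bit has two internally disjoint routes from entry to exit, one for each value of the bit. Each route initially consists of two unlabelled arcs.

**Tests.** Let $X,Y$ be sets of literals and let $E\subseteq X\times Y$. The test $(X,Y,E)$ has a left vertex for each $\alpha\in X$ and a right vertex for each $\alpha'\in Y$. Its arcs are:

- an arc labelled $\alpha$ from the entry to the left vertex $\alpha$;
- an unlabelled arc from the left vertex $\alpha$ to the right vertex $\alpha'$, whenever $(\alpha,\alpha')\in E$;
- an arc labelled $\alpha'$ from the right vertex $\alpha'$ to the exit.

For every labelled arc, extend the selector route that makes its label false by one new arc, called its *partner*. The labelled arc and its partner form a *pair*. If $e$ is either arc of a pair, $e^*$ denotes the other. Each pair has one switch, defined below.

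**Order of the blocks.** The chain consists of stages $1,\dots,M$. Stage $i$ contains the following blocks, in this order.

- (a) The switches of all pairs whose label is a literal of a bit in $Z_i$, even if the labelled arc is in a later stage.
- (b) The selectors of the bits in $Z_i$.
- (c) For any two distinct $z,z'\in Z_i$, the test with $X=\{z,\bar z\}$ and $Y=\{z',\bar z'\}$ that allows everything except $(z,z')$.
- (d) The test with $X=Y=Z_i$ that allows exactly those $(z_{i,\tau},z_{i,\tau})$ for which $\tau$ reads 0 from each register that is named for the first time.
- (e) For each register named by instruction $i$ and last named by an instruction $i'<i$, the test with $X=Z_{i'}$ and $Y=Z_i$. It allows $(z_{i',\tau'},z_{i,\tau})$ exactly when $\tau$ reads from that register the value that $\tau'$ writes.

Each $Z_i$ occurs in at most three tests of later stages. Hence the size of a stage is bounded in terms of $q$.

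Number the blocks $1,\dots,J$. Block $j$ has entry $s_{j-1}$ and exit $s_j$, with $s_0=s$. Put $t_0=t$. Let $t_j$ be a new vertex if block $j$ is a switch, and let $t_j=t_{j-1}$ otherwise. Add the arc $s_J\to t_J$.

**Switches.** Suppose block $j$ is the switch of a pair. For each of the two arcs $e$ of the pair, it has vertices $u_e,x_e,y_e$ and the routes

$$F_e:\ s_{j-1}\to u_e\to x_e\to s_j,\qquad\qquad F'_e:\ t_j\to y_e\to u_{e^*}\to t_{j-1}.$$

Finally, replace each paired arc $e=(p,p')$ by $p\to x_e\to y_e\to p'$. We still speak of "using $e$" for this route. This completes the network.

A *trace* of length $j$ makes one choice in each of the first $j$ blocks. In a switch it *closes* one arc of the pair. In any other block it picks a route from entry to exit that uses no closed arc. Note that every switch precedes both arcs of its pair.

The *head* of the trace is the $s$-$s_j$ path formed by the picked routes and the routes $F_e$ of the closed arcs. Its *tail* is the $t_j$-$t$ path formed by the routes $F'_e$ of the closed arcs. Head and tail are simple and vertex-disjoint.

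The next lemma describes all paths of the network.

**Lemma 5.** *Every simple $s$-$t$ path consists of the head and tail of a trace, joined in one of two ways. Either the trace has length $J$ and they are joined by $s_J\to t_J$, or it has length $j-1$, block $j$ is a switch, and they are joined by one of the four turns*

$$s_{j-1}\to u_e\to t_{j-1},\qquad s_{j-1}\to u_e\to x_e\to y_e\to u_{e^*}\to t_{j-1},$$

*where $e$ is either arc of the pair.*

*Proof.* Suppose a simple path $Q$ begins with the head and ends with the tail of a trace of length $j-1$. This holds for $j=1$. We show that $Q$ makes a turn in block $j$, or that the same holds for a trace of length $j$.

*Block $j$ is a switch.* Then $Q$ continues from $s_{j-1}$ to some $u_e$, whose out-neighbours are $t_{j-1}$ and $x_e$. The first gives a turn, so suppose $Q$ uses $u_e\to x_e$.

The in-neighbours of $t_{j-1}$ are $u_e$ and $u_{e^*}$, so $Q$ uses $u_{e^*}\to t_{j-1}$. The in-neighbours of $u_{e^*}$ are $s_{j-1}$ and $y_e$, so $Q$ uses $y_e\to u_{e^*}$.

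The out-neighbours of $x_e$ are $y_e$ and $s_j$. The first gives a turn. Otherwise $Q$ uses $x_e\to s_j$, and it enters $y_e$ from its only other in-neighbour $t_j$. Thus $Q$ contains $F_e$ and $F'_e$, and we extend the trace by closing $e$.

*Block $j$ is a selector or a test.* Follow $Q$ from $s_{j-1}$. Suppose it takes the arc $p\to x_e$ of a paired arc $e=(p,p')$. Then $e$ is not closed, since otherwise $x_e$ would already be on the head. So $e^*$ is closed, and the head contains both $u_{e^*}$ and the exit of that switch.

It follows that $Q$ must continue from $x_e$ to $y_e$, and from $y_e$ to $p'$. Hence $Q$ follows a route of the block to $s_j$ and uses no closed arc.

Finally, the only arc leaving $s_J$ goes to $t_J$. □

We now count traces.

**Lemma 6.** *In a trace that ends with stage $i$, the selector routes make exactly one bit true in each of $Z_1,\dots,Z_i$, and the corresponding transitions form a partial run. Every partial run of length $i$ arises from at least one and at most $2^w$ such traces.*

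*Proof.* If a label is false, the trace uses the partner arc, so the switch has closed the labelled arc. Hence the trace passes every test through arcs with true labels. Tests (c) and (d) then force exactly one true bit in each of $Z_1,\dots,Z_i$. Tests (d) and (e) force every transition to read the current register contents.

Fix the partial run. It determines the selector routes. In each test of the first $i$ stages, exactly one literal of $X$ and one of $Y$ is true. So the route through the test is determined, and it uses every arc of the test whose label is true.

Consider a switch in the first $i$ stages. If its label is false, the partner is used. If its label is true and the labelled arc lies in the first $i$ stages, the labelled arc is used. In both cases the choice at the switch is determined.

Any remaining switch belongs to the unique true literal on the $X$ side of a test (e) that joins an instruction at most $i$ to an instruction after $i$. There is at most one such test per register. This gives at most $2^w$ traces.

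Conversely, given a partial run, close the labelled arc of a pair if its label is false, and close the partner otherwise. The routes described above then use no closed arc. We call this the *canonical trace*. □

*Proof of Lemma 4.* Every stage is nonempty and has bounded size, so $M\le d\le KM$ for a suitable $K$.

By Lemma 6, at most $B2^w$ traces end with any given stage. Each of them, and also the empty trace, has a bounded number of extensions into the next stage. Lemma 5 now gives $n\le KMB2^w$, after enlarging $K$. As the initial path, take a turn in the first switch.

Let $P(\pi)$ be the head of the canonical trace of $\pi$. Let $\boldsymbol\ell(\pi)$ be 1 on each arc outside $P(\pi)$ that leaves a non-final vertex of $P(\pi)$, and 0 elsewhere. A simple $s$-$t$ path has loss zero exactly when it begins with $P(\pi)$.

The canonical trace of a run extends those of its prefixes. Its head and tail, joined by $s_J\to t_J$, give the path in item 2. For item 3, read the candidate $\pi$ from the selector routes of $\boldsymbol c$, and check that it is a partial run and that $\boldsymbol c$ begins with $P(\pi)$. □

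### 4.3 From routing to satisfiability

Fix $k$ and $\varepsilon$. Put $\eta=\varepsilon/6$ and take $\kappa$ from the Sparsification Lemma. Choose an integer $h\ge2$ and a number $\beta\in(0,1/2)$ with

$$\log(8h+8)\le\eta h,\qquad H(\beta)+\beta\le\eta,$$

where $H$ is the binary entropy. Set

$$\lambda=1+(k+2)\kappa,\qquad K=K(2^h),\qquad \gamma=\frac{\beta}{4K\lambda h}.$$

These constants depend only on $k$ and $\varepsilon$.

By adding dummy variables, assume $v=gh$. Split the variables into $g$ groups of size $h$, and note that $g\le\eta v$.

A *puzzle* consists of a $k$-CNF on these variables with at most $\kappa v$ clauses, together with nonempty sets $D_1,\dots,D_g\subseteq\{0,1\}^h$. A *solution* is a satisfying assignment whose $i$-th group lies in $D_i$ for every $i$. Let $U$ be the set of puzzles with exactly one solution. Then $\log|U|\le\mathrm{poly}(v)$.

The program of a puzzle has $g$ data registers and one flag register, over an alphabet of size $2^h$. It begins with $g$ *choice instructions*, the $i$-th of which overwrites register $i$ with any element of $D_i$. Then, for each clause:

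1. one instruction clears the flag;
2. for each literal, one instruction sets the flag if the literal is true and otherwise leaves it unchanged;
3. one instruction has only transitions that read a set flag.

The program has length at most $\lambda v$. From any initial register contents, its runs correspond bijectively to the solutions.

**Lemma 7.** *For every $a$ there is $b$ such that, if $A$ is as in Theorem 2, the following holds for all large $v$. There is a randomized algorithm with $2^{\eta v}\mathrm{poly}(v)$ bits of advice that runs in time $2^{(\theta+3\eta)v}\mathrm{poly}(v)$ on every puzzle and solves each puzzle of $U$ with probability at least $1/4$.*

*Proof.* Let $b\ge3$, to be fixed below, and let $R=\lceil2^{3v/b}\rceil$. Concatenate the programs of any $R$ puzzles of $U$, reusing the same $g+1$ registers.

*Size of the network.* Each completed puzzle can be executed in only one way. So the concatenation has exactly one run, and its breadth is at most $2^v$. For large $v$, Lemma 4 gives

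$$R\le d\le K\lambda vR\le2^{4v/b},\qquad n\le 2Kd\,2^{v+g}\le d\,2^{2v}\le d^{\,b}.$$

Thus the hypothesis on $A$ applies. Its expected cost on the task sequence of the run is at most

$$\gamma d\le\gamma K\lambda vR=\beta gR/4. \tag{2}$$

Building the network and simulating $A$ on this sequence, including the decoding in Lemma 4, takes expected time $O(2^{\theta v+g}d^{\,a'})$, where $a'\ge1$ depends only on $a$. Fix $b=\max(3,4a'/\eta)$. Then $R\le d^{\,a'}\le2^{\eta v}$, and the expected time is at most some $T_0=O(2^{(\theta+2\eta)v})$.

*The advice.* A *context* consists of a position $j\in\{1,\dots,R\}$ and puzzles of $U$ for all other positions, together with their solutions. A context *covers* a puzzle of $U$ if, when that puzzle is placed in position $j$, the expected cost of $A$ during its rounds is at most $\beta g/2$.

We claim that every nonempty $U'\subseteq U$ has a context covering at least half of it. Fill all positions with independent uniform elements of $U'$. By (2), some position $j$ has expected cost at most $\beta g/4$. Fix the other puzzles so that this still holds on average over the puzzle in position $j$. Markov's inequality proves the claim.

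Applying the claim repeatedly to the uncovered puzzles, we cover $U$ with at most $\log|U|+1$ contexts. These contexts are the advice.

*The solver.* A *patch* is a set of at most $\beta g$ indices $i$, with a value in $D_i$ for each. The number of patches is at most $2^{H(\beta)g+\beta gh}\le2^{\eta v}$.

Given a puzzle, try every context and every patch, using the same random bits for $A$ in all trials. A trial proceeds as follows.

1. Insert the puzzle into the context and build the network.
2. Simulate $A$ on the rounds of the earlier puzzles, using their known solutions.
3. For each choice instruction of the given puzzle, take the value from the patch if it specifies one. Otherwise take the one-step extension of the partial run revealed by the current path of $A$, and abort if there is none. Feed the resulting loss vector to $A$.
4. If the $g$ chosen values form a solution, output it.

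Abort any trial that takes more than $4T_0$ steps. This gives the stated running time.

Suppose the context covers the puzzle, and consider the execution of $A$ on the true task sequence. With probability at least $1-\frac12-\frac14$, it costs at most $\beta g$ during this puzzle and its simulation takes at most $4T_0$ steps.

In that event, take the patch that lists the true value at every choice instruction where $A$ pays a positive cost. By (1), at every other choice instruction the path held before the round reveals the true value. By induction on the rounds, this trial reproduces the true execution and outputs the solution. □

It remains to pass from arbitrary formulas to puzzles with one solution.

**Lemma 8.** *One can sample $D_1,\dots,D_g$ so that, for any satisfiable formula, exactly one satisfying assignment lies in $D_1\times\dots\times D_g$ with probability at least $2^{-\eta v}$.*

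*Proof.* Independently for each $i$, pick $p$ uniformly from $\{2^{-1},\dots,2^{-h-1}\}$, and put each element of $\{0,1\}^h$ into $D_i$ independently with probability $p$.

For any nonempty $S\subseteq\{0,1\}^h$, one value of $p$ satisfies $1/4<|S|p\le1/2$. For this value, $|S|p(1-p)^{|S|-1}\ge1/8$. Hence $\Pr[|D_i\cap S|=1]\ge1/(8h+8)$.

Apply this for $i=1,\dots,g$ in turn. At step $i$, let $S$ be the set of values of group $i$ in satisfying assignments that agree with the values isolated so far. If every step succeeds, exactly one satisfying assignment remains. This has probability at least $(8h+8)^{-g}\ge2^{-\eta v}$. □

*Proof of Theorem 2.* Sparsify the given formula. For each of the at most $2^{\eta v}$ resulting formulas, draw $\lceil 8\cdot2^{\eta v}\rceil$ samples from Lemma 8. Discard samples containing an empty set, and run the solver of Lemma 7 on the others. Accept if a satisfying assignment is found.

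An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $1-e^{-2}$. The total time is $2^{(\theta+5\eta)v}\mathrm{poly}(v)=O(2^{(\theta+\varepsilon)v})$, and the advice is that of Lemma 7. □

## 5 A network fixed in advance

The networks above are hard only until their puzzles have been solved. Unlimited preprocessing, or a large additive constant in the definition of competitiveness, would defeat that argument. We now allow both.

By a *one-way permutation* we mean a family of bijections $f_m:\{0,1\}^m\to\{0,1\}^m$ with polynomial-size circuits, such that every polynomial-size circuit family inverts $f_m$ on at most half of the inputs for all large $m$.

A *circuit algorithm* maps its memory, the loss vector and fresh random bits to a new memory, which includes the current path. The circuit and its initial memory may depend arbitrarily on the network.

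**Theorem 9.** *Suppose a one-way permutation exists, and let $0<\varepsilon<1$. There are networks $G_m$ with $m\le d\le\mathrm{poly}(m)$, and with $\log n\le d^{\varepsilon}$ for large $m$, such that the following holds. For every family of polynomial-size circuit algorithms $A_m$, all large $m$ and every integer $N\ge1$, some task sequence $\sigma$ on $G_m$ satisfies*

$$\mathrm{cost}_{\mathrm{OPT}}(\sigma)\le N\qquad\text{and}\qquad\mathbb E[\mathrm{cost}_{A_m}(\sigma)]\ge N d^{1-\varepsilon}.$$

*Proof.* Use a program with binary registers. It first chooses any $y_0\in\{0,1\}^m$. Then it has parts $j=1,\dots,R$. Part $j$ chooses any $y_j\in\{0,1\}^m$, evaluates $f_m(y_j)$ gate by gate, requires the result to equal $y_{j-1}$, and overwrites $y_{j-1}$ with $y_j$.

Let $S$ be the length of one part, so $m\le S\le\mathrm{poly}(m)$. The program needs at most $S$ registers. Since $f_m$ is a bijection, each $y_0$ extends to exactly one run, and the breadth is at most $2^{2m}$.

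Take $R=S^{\lceil2/\varepsilon\rceil}$ and let $G_m$ be the network of Lemma 4. Then $d=\Theta(RS)$, $d^\varepsilon\ge S^2$ and $\log n=O(S)$. So for large $m$ we have $\log n\le d^\varepsilon$ and $d^{1-\varepsilon}\le R/2$.

Let $\sigma$ consist of $N$ phases. Each phase is the task sequence of the run with a fresh uniform $y_0$. Then $\mathrm{cost}_{\mathrm{OPT}}(\sigma)\le N$.

We claim that for all large $m$, every $j$ and every memory at the start of a phase, the algorithm pays nothing during part $j$ with probability at most $1/2$.

Suppose this fails for infinitely many $m$, and hard-wire an offending $j$ and memory. Given a uniform $y$, set $y_{j-1}=y$ and compute $y_{j-2},\dots,y_0$ by applying $f_m$. These values have the same distribution as in the phase. Simulate the algorithm up to the start of part $j$.

If the algorithm would pay nothing during part $j$, it would keep its path throughout that part. By (1), this path already reveals the partial run through part $j$, and hence $y_j=f_m^{-1}(y)$. Fixing the random bits gives a polynomial-size circuit that inverts $f_m$ on more than half of the inputs, a contradiction.

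Thus every phase has expected cost at least $R/2\ge d^{1-\varepsilon}$. Averaging over $\sigma$ completes the proof. □

## 6 Conclusion and future work

Under non-uniform SETH, routing under the uniform metric has a sharp threshold in its running time. On networks with polynomially many paths, time $n\cdot\mathrm{poly}(d)$ gives ratio $O(\log d)$, while any smaller power of $n$ gives $\Theta(d)$ at best in the worst case. So the efficient guarantee of Weighted Marking does not extend to all directed networks.

Several questions remain. Our reduction uses advice, and we do not know whether uniform SETH suffices. The constant $\gamma$ in our proof tends to 0 as $\theta\to1$, and it is open whether this is necessary. Finally, our construction makes no attempt at planarity, and planar digraphs may behave differently.

## References

1. A. Björklund, T. Husfeldt, and S. Khanna. Approximating longest directed paths and cycles. In *ICALP*, 2004.
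2. A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 23(5), 1994.
3. M. Blum and S. Micali. How to generate cryptographically strong sequences of pseudo-random bits. *SIAM J. Comput.*, 13(4), 1984.
4. A. Borodin, N. Linial, and M. E. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 39(4), 1992.
5. C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.*, 74(3), 2008.
6. Z. Fan, A. Maiti, K. Jamieson, L. J. Ratliff, and G. Farina. On the universal near optimality of Hedge in combinatorial settings. arXiv:2510.17099, 2025.
7. S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.*, 10, 1980.
8. E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.
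9. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.
10. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.
11. M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.
12. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3), 2005.
13. J. Krajíček, P. Pudlák, and G. Takeuti. Bounded arithmetic and the polynomial hierarchy. *Ann. Pure Appl. Logic*, 52, 1991.
14. T. Nakazono, K. Moridomi, K. Hatano, and E. Takimoto. A combinatorial metrical task system problem under the uniform metric. In *ALT*, 2016.
15. R. C. Read and R. E. Tarjan. Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. *Networks*, 5, 1975.
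16. E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *J. Mach. Learn. Res.*, 4, 2003.
17. P. Traxler. The time complexity of constraint satisfaction. In *IWPEC*, 2008.
18. L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.
19. C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

## A On acyclic networks

Weighted Marking is efficient on acyclic networks. The following shows that its ratio is optimal there up to a constant factor, network by network.

**Proposition 10.** *On every acyclic network, every randomized algorithm has competitive ratio at least $\frac12\log n$, regardless of its running time.*

*Proof.* The adversary keeps a subnetwork, always trimmed to the vertices and arcs that lie on its $s$-$t$ paths. Let $n'$ be the number of these paths. Initially $n'=n$.

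While $n'\ge2$, let $W$ be the set of vertices that have exactly one path from $s$ in the subnetwork. Then $s\in W$ and $t\notin W$, and by acyclicity no arc enters $W$ from outside. So every remaining path uses exactly one of the $r$ arcs leaving $W$.

Let $p_e$ be the fraction of remaining paths that use such an arc $e$, so that $\sum_e p_e=1$. The start of $e$ has one path from $s$ and its end has at least two. Hence $p_e\le1/2$.

The adversary deletes one of these $r$ arcs uniformly at random and trims the subnetwork. It then puts loss 1 on every arc outside the subnetwork and 0 on the rest. The algorithm pays at least 1 unless its previous path survives, so its conditional expected cost is at least $1/r$. The conditional expected decrease of $\log n'$ is

$$\frac1r\sum_e-\log(1-p_e)\le\frac1r\sum_e2p_e=\frac2r.$$

The total decrease is $\log n$, so the total expected cost is at least $\frac12\log n$. The last surviving path has loss zero throughout, so the offline cost is at most 1. The sequence is drawn independently of the algorithm, and averaging gives a fixed sequence with the same bound. □
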